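# Reweighting and Standard Errors That Give Student's t to Any Order in Smooth Nonparametric Regression

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

With $N$ observations in the window, the usual approximation to the t-ratio of a kernel regression estimator has an error of order $N^{-1/2}$. We show that a choice of weights can replace this by any power of $1/N$, given enough moments and smoothness. The estimator stays linear, the squared standard error stays quadratic, and the critical values are Student's. The weights depend only on the regressors, and nothing is resampled or randomized. The errors must be independent, with nondegenerate variances and $p>3$ bounded moments, but they may be skewed or lattice. If the change to the estimator has relative variance $\eta$, where $CN^{-1/3}\le\eta\le c$, the Kolmogorov error is $O(N^{-1/2}(\eta\sqrt N)^{3-p})$, plus terms for smoothing bias and for local approximation of the regression function and the error cumulants. For Nadaraya–Watson weights, no linear estimator within the same budget improves on this rate, whatever its standard error. If $\eta$ is below a small multiple of $N^{-1/3}$, none improves on $N^{-1/2}$.

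**KEYWORDS** Nonparametric Regression; Standard Errors; Coverage Error; Student's t; Cubature

**MATHEMATICS SUBJECT CLASSIFICATION** 62G08; 62G15; 62E17

## 1. Introduction

Let $(Y_i,X_i)$, $i=1,\dots,n$, with $X_i\in\mathbb R^d$, satisfy

$$Y_i=m_0(X_i)+\epsilon_i,\qquad E[\epsilon_i\mid X_i]=0,\qquad E[\epsilon_i^2\mid X_i]=\sigma^2(X_i).\tag{1.1}$$

Write $\hat m=\sum_i w_iY_i$ for the Nadaraya–Watson (NW) estimator of $m_0(x)$ with kernel $K$ and bandwidth $h$, and $N$ for the number of observations in its window. Chu, Jacho-Chávez and Linton (2020), hereafter CJL, compare five estimators of its asymptotic variance $v(x)=\|K\|_2^2\sigma^2(x)/f_X(x)$. These differ mainly in how they weight squared residuals. In CJL's experiments with $n=100$, the resulting 95% intervals cover between 67% and 84% of the time. Behind such a comparison lies a general question: how accurate can a t-ratio be made by the choice of weights alone?

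One might expect unknown skewness and kurtosis to impose a fixed limit unless they are estimated. They do not, provided that the weights of the estimator may also change slightly. To our knowledge this is new even for a sample mean, where it takes the following form.

Fix $\nu\ge1$ and $p>3$. For all large $N$ there are a linear form $\tilde m$ and a nonnegative, translation-invariant quadratic form $\tilde s^2$ in $Y_1,\dots,Y_N$ with these properties. For every i.i.d. sample with mean $\theta$, variance $\sigma^2>0$ and a finite $p$-th moment, $\tilde m$ is unbiased, and

$$\operatorname{Var}(\tilde m)\le(1+CN^{-1/3})\frac{\sigma^2}{N},\qquad \sup_z\big|P(\tilde m-\theta\le z\tilde s)-F_\nu(z)\big|\le CN^{-p/6}.\tag{1.2}$$

Here $F_\nu$ is Student's distribution function with $\nu$ degrees of freedom, and $C$ depends on $\nu$, $p$ and the standardized $p$-th moment. The cost $N^{-1/3}$ is of exactly the right order. If the constant in front of it is too small, the worst-case error returns to order $N^{-1/2}$ or more.

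We prove the result for general linear smoothers, conditionally on the regressors. Heteroskedasticity is allowed if the conditional moments vary smoothly. For nonnegative weights we also determine the trade-off between variance and accuracy, up to constants. The smoothing bias of $\hat m$ is not removed and appears in the bounds.

### 1.1. Literature Review

Calonico, Cattaneo and Farrell (2018, 2022) study the coverage error of Wald intervals for local polynomial regression. In the class they consider, the two-sided error has a term of order $1/N$. With $d=1$ and Hölder smoothness $\beta$, their best rate is $n^{-\beta/(\beta+1)}$. Our intervals have the Wald form but lie outside that class, and Section 4 obtains faster rates under smoothness of the conditional moments.

The established routes to higher accuracy learn the error distribution from the data. They include the bootstrap (Hall, 1992; Neumann, 1997), its iteration (Hall and Martin, 1988), and empirical Edgeworth corrections (Hall and Jing, 1995; Gafarov and Ura, 2026).

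Two papers are closest in method. Klartag and Sodin (2012) show that suitable signed weights give a Berry–Esseen bound of order $1/N$ for unstudentized sums, without Cramér's condition. The fourth cumulant prevents further progress in that setting. Here studentization removes the obstacle, and the weights stay close to prescribed ones. Lei and Bickel (2021) construct linear statistics whose joint law is invariant under a cyclic group, and obtain exact tests of slopes under exchangeable errors. Exchangeability does not identify a level such as $m_0(x)$.

Several ingredients are classical. Student's law requires only spherical symmetry (see Efron, 1969). Standard errors built from a few linear contrasts appear in McCarthy (1969), Phillips (2005), and Ibragimov and Müller (2010). The existence of equal-weight cubature formulas is due to Seymour and Zaslavsky (1984). Cancelling a sum of cubes with a negative weight is familiar from numerical integration (Yoshida, 1990).

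Section 2 defines the estimators, Section 3 states the theorems, and Section 4 applies them to kernel regression. Section 5 concludes, and the proofs are in Appendices A and B.

## 2. The Estimator and Its Standard Error

Condition on the regressors, and label the observations in the window $1,\dots,N$. Let $g_i\in\mathbb R^q$ be known vectors. In kernel regression, $g_i$ lists the monomials in $(X_i-x)/h$ up to a chosen degree. Attach to observation $i$ a vector $a_i=(a_{i0},\dots,a_{i\nu})^\top$, and set

$$\tilde m=\sum_{i=1}^Na_{i0}Y_i,\qquad \tilde s^2=\frac1\nu\sum_{j=1}^{\nu}\Big(\sum_{i=1}^Na_{ij}Y_i\Big)^2.\tag{2.1}$$

We call the weights *balanced to order $k$* if

$$\sum_ig_ia_{i0}=\sum_ig_iw_i,\qquad \sum_ig_ia_{ij}=0\quad(1\le j\le\nu),\tag{2.2}$$

and

$$\sum_ig_i\,(t^\top a_i)^r\ \text{ depends on } t\in\mathbb R^{\nu+1}\text{ only through }|t|,\qquad r=2,\dots,k.\tag{2.3}$$

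By (2.2), $\tilde m$ and $\hat m$ agree on responses of the form $\gamma^\top g_i$. Also, $\tilde s$ is unchanged when the $Y_i$ are replaced by residuals from any fit of that form.

To interpret (2.3), note that the $r$-th cumulant of $t^\top\sum_ia_i\epsilon_i$ is $\sum_i\kappa_{ri}(t^\top a_i)^r$, where $\kappa_{ri}$ is the $r$-th cumulant of $\epsilon_i$. If each $\kappa_{ri}$ is linear in $g_i$, then $\sum_ia_i\epsilon_i$ is spherically symmetric up to order $k$, whatever the cumulants are. The weights cannot be symmetric at order one, because $\tilde m$ must estimate something. This does no harm, since the errors have mean zero.

Our construction uses three kinds of weights.

1. Most observations receive $a_i=w_i(1,\pm1,\dots,\pm1)^\top$. This part of $\tilde s^2$ is a deterministic analogue of a wild bootstrap variance with $\nu$ replications. Applied to residuals and averaged over all signs, it gives the sandwich form $\sum_iw_i^2\hat\epsilon_i^2$ of CJL's first estimator.
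2. A few observations receive large weights. They add little variance but dominate the power sums of order three and above. As an illustration, $N-1$ weights equal to $1$ and one equal to $-(N-1)^{1/3}$ have zero sum of cubes, at a relative cost of about $N^{-1/3}$ in the sum of squares.
3. About $\log^3N$ observations receive geometrically decreasing weights. These remove the need for Cramér's condition.

## 3. Main Results

We write $|\cdot|$ for the Euclidean norm and $e_0,\dots,e_\nu$ for the standard basis of $\mathbb R^{\nu+1}$. The letters $c$ and $C$ denote positive constants whose values may change. In this section $Y_i=m_i+\epsilon_i$, where $m_i$, $w_i$ and $g_i$ are nonrandom, and $A,B\ge1$ are constants.

**Assumption 3.1.** $\max_i|w_i|\le A/N$ and $\sum_iw_i^2\ge1/(AN)$.

**Assumption 3.2.** The first coordinate of each $g_i$ is 1, $\max_i|g_i|\le A$, and the smallest eigenvalue of $N^{-1}\sum_ig_ig_i^\top$ is at least $1/A$.

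**Assumption 3.3.** The $\epsilon_i$ are independent, with $E\epsilon_i=0$, $E\epsilon_i^2\ge1/B$ and $E|\epsilon_i|^p\le B$, where $p>3$.

The first two assumptions can be checked from the design. For a sequence $(f_i)$, put $\operatorname{dist}(f)=\min_\gamma\max_i|f_i-\gamma^\top g_i|$. For a target $\theta$, define

$$b=\operatorname{dist}(m)+\Big|\sum_iw_im_i-\theta\Big|,\qquad \Delta=\max_{2\le r<p}\operatorname{dist}(\kappa_{r\cdot}),\qquad \rho_N=N^{-1/2}\big(\eta\sqrt N\big)^{3-p}.$$

**Theorem 1.** *Fix integers $k\ge3$ and $\nu\ge1$, and let Assumptions 3.1–3.2 hold. There are constants $c_1\le1$, $C_1$ and $C$, depending only on $(k,\nu,q,A)$, such that for $C_1N^{-1/3}\le\eta\le c_1$ there exist weights balanced to order $k$ with the following property. Outside a set $\mathcal M$ of at most $C(\eta^3N+\log^3N)$ indices, $a_i=w_i(1,\pm1,\dots,\pm1)^\top$, and*

$$\sum_{i\in\mathcal M}(|a_i|+|w_i|)^2\le\eta\sum_iw_i^2.\tag{3.1}$$

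Under homoskedasticity, (3.1) bounds both $\operatorname{Var}(\tilde m-\hat m)$ and $|\operatorname{Var}\tilde m-\operatorname{Var}\hat m|$ by $\eta\operatorname{Var}\hat m$. Under Assumption 3.3 the same holds with $C\eta$ in place of $\eta$.

**Theorem 2.** *Use the weights constructed for Theorem 1, and let Assumption 3.3 hold for some $p\in(3,k+1]$. Then*

$$\sup_{z\in\mathbb R}\big|P(\tilde m-\theta\le z\tilde s)-F_\nu(z)\big|\le C\big(\rho_N+\Delta+\sqrt N\,b\big),\tag{3.2}$$

$$\sup_{z\ge0}\big|P(|\tilde m-\theta|\le z\tilde s)-\{2F_\nu(z)-1\}\big|\le C\big(\rho_N+\Delta+Nb^2\big),\tag{3.3}$$

*where $C$ depends only on $(k,\nu,q,A,B,p)$.*

The converse allows any standard error, any reference distribution, and the use of observations outside the window. Set $w_i=0$ for $N<i\le n$.

**Theorem 3.** *Let Assumption 3.1 hold, let $|\sum_iw_i^3|\ge1/(AN^2)$, and fix $p>3$. There are positive constants $c,c_2,N_0$, depending only on $(A,p)$, and $B_p$, depending only on $p$, such that the following holds for $N\ge N_0$. Let $\check m=\sum_{i\le n}\check w_iY_i$ have nonrandom weights with*

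$$\sum_i(\check w_i-w_i)^2\le\eta\sum_iw_i^2.$$

*Let $\check s$ be any statistic and $F$ any distribution function. Then, for $m_i\equiv\theta=0$ and some i.i.d. errors satisfying Assumption 3.3 with $B=B_p$,*

$$\sup_z\big|P(\check m-\theta\le z\check s)-F(z)\big|\ge\begin{cases}cN^{-1/2},&0\le\eta\le c_2N^{-1/3},\\ c\rho_N,&c_2N^{-1/3}<\eta\le c_2.\end{cases}$$

By Jensen's inequality, the condition on $\sum_iw_i^3$ holds for all nonnegative weights that sum to one. For such weights, a constant mean and i.i.d. errors, we have $b=\Delta=0$. For $B\ge B_p$, Theorems 2 and 3 then give Table 1.

**Table 1.** Smallest worst-case Kolmogorov error of a studentized linear estimator.

| Budget $\eta$ | Order of the error |
|---|---|
| at most $c_2N^{-1/3}$ | at least $N^{-1/2}$ |
| a large multiple of $N^{-1/3}$ | $N^{-p/6}$ |
| $N^{-a}$, with $0<a<1/3$ | $N^{-(p-2)/2+a(p-3)}$ |
| a small constant | $N^{-(p-2)/2}$ |

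The first row contains the NW estimator with any of CJL's standard errors. The exponent jumps between the first two rows. The lower bound is proved at $z=0$, so optimality refers to the whole distribution of the t-ratio. We do not claim that (3.3), or the error at a single confidence level, is optimal.

The terms $b$ and $\Delta$ vanish in two familiar cases. Taking $w_i=1/N$ and $g_i=1$ gives (1.2). Taking $g_i$ to be the regressors of a linear model with i.i.d. errors gives the same rates for any least squares coefficient, provided the regressors satisfy Assumption 3.2.

The weights treat observations unequally, so they depend on the labelling. With continuous regressors one may label by the lexicographic order of the $X_i$. The procedure is then a function of the unordered sample.

## 4. Kernel Regression with Random Design

**Assumption 4.1.** The pairs in (1.1) are i.i.d., and $f_X$ is continuous and positive at $x$. The kernel is a bounded probability density that vanishes outside the unit ball. Also, $h\to0$ and $N_h=nh^d\to\infty$.

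**Assumption 4.2.** In a neighbourhood of $x$, $\sigma^2(\cdot)$ is bounded away from zero and $E[|\epsilon|^p\mid X=\cdot]$ is bounded, for some $p>3$. In that neighbourhood, $m_0$ and the functions $E[\epsilon^r\mid X=\cdot]$, $2\le r<p$, are Hölder of order $\beta$.

In a location–scale model, the smoothness requirement concerns only $m_0$ and $\sigma$. We treat two pairs of estimator and target:

* the NW estimator, with $\theta=\sum_iw_im_0(X_i)$;
* the local polynomial estimator of degree $\lceil\beta\rceil-1$, with $\theta=m_0(x)$.

**Corollary 1.** *Let Assumptions 4.1–4.2 hold. Fix $\nu$ and $k\ge p-1$, and let $g_i$ list the monomials of degree less than $\beta$. For suitable constants, if $CN_h^{-1/3}\le\eta\le c$, then for either pair, unconditionally,*

$$\sup_z\big|P(\tilde m-\theta\le z\tilde s)-F_\nu(z)\big|=O\big(\rho_{N_h}+\sqrt{N_h}\,h^\beta\big).$$

*The coverage error of $\tilde m\pm F_\nu^{-1}(1-\alpha/2)\tilde s$ is $O(\rho_{N_h}+h^\beta+N_hh^{2\beta})$, uniformly in $\alpha$.*

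Take $p\ge4$, a small fixed $\eta$, and $h^\beta=N_h^{-(p-2)/2}$. The local polynomial interval for $m_0(x)$ then has coverage error

$$O\big(n^{-\beta(p-2)/\{2\beta+(p-2)d\}}\big).$$

For $d=1$ and every $p>4$, this is faster than the rate $n^{-\beta/(\beta+1)}$ of Calonico et al. (2022). With $\beta=2$ and $p=8$, it is $n^{-6/5}$ rather than $n^{-2/3}$. The bandwidth is smaller than theirs, so the interval is longer. The models also differ: we assume smooth conditional moments, whereas they assume a continuous joint density and more than eight moments.

The next result applies at the usual bandwidth order $n^{-1/(d+4)}$, among others, and involves no first-order loss of length.

**Corollary 2.** *Let Assumption 4.1 hold with $h\asymp n^{-a}$, $0<a<1/d$, and let Assumption 4.2 hold for every $p$ and $\beta$. Let $\hat m$ be the NW estimator and $\theta=\sum_iw_im_0(X_i)$. There are $\nu_n\to\infty$ and weights, chosen without knowledge of the distribution, such that*

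$$\sqrt{nh^d}\,(\tilde m-\hat m)\xrightarrow{P}0,\qquad nh^d\tilde s^2\xrightarrow{P}v(x),$$

*and $\sup_z|P(\tilde m-\theta\le z\tilde s)-F_{\nu_n}(z)|=O(n^{-L})$ for every $L$.*

For the uniform kernel, smoothness can be dispensed with. Conditionally on which observations fall in the window, their responses are i.i.d. Hence (1.2) applies to $\theta=E[Y\mid |X-x|\le h]$ whenever the standardized $p$-th moment within the window stays bounded.

## 5. Conclusions

Under moment and smoothness conditions, a linear estimator and a quadratic variance estimator can give Student's distribution to any prescribed order, apart from smoothing bias. For the NW estimator, changing the standard error alone cannot achieve this for the whole distribution. The estimator must also change, and the least change that suffices has relative variance of order $N^{-1/3}$.

The results concern rates. The constants may be very large when $k$ or $\nu$ is large, and we make no claim about performance at the sample sizes in CJL's experiments. Finding small balanced systems of weights is the natural next problem.

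## A. Proofs of the Main Results

**Proof of Theorem 1.** Put $v_i=Na_i$ and $\omega_i=Nw_i$, so that $|\omega_i|\le A$ and $\sum_i\omega_i^2\ge N/A$. Take $\mathcal T$, $\Phi$, $\Psi$ and $y=(y_1,\dots,y_D)$ from Lemma 2. Let $Q$ be a right inverse of $d\Psi(y)$.

We shall fix constants $\delta$ (small), $\Lambda\ge1$ (large), $c_0$ (small), $c_1$ and $C_1$, in that order. Set

$$J=\lfloor c_0\eta^3N\rfloor,\qquad R=(\Lambda N/J)^{1/3}.$$

Taking $c_1$ small and $C_1$ large ensures that $J\ge1$, that $J/N$ is as small as we wish, and that $R$ and $N$ are as large as we wish. Moreover,

$$R\le C/\eta,\qquad R\le CN^{1/3},\qquad JR\ge N^{1/3}.$$

*Step 1: allocation of the observations.* Take $I_s$, $\gamma_s$ and $\Gamma$ from Lemma 3. Inside each $I_s$, $s\le q$, choose disjoint sets $I_{s1},\dots,I_{sD}$ of size $J$. Let $\mathcal C$ be the union of all these sets.

Choose a set $\mathcal S$ of further indices, on which $v_i$ takes each of the values

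$$2^{-l}e_j,\qquad 0\le j\le\nu,\quad 0\le l\le\lceil2(k+1)\log_2N\rceil,\tag{A.1}$$

exactly $\lceil\log^2N\rceil$ times. Put $\mathcal M=\mathcal C\cup\mathcal S$, which has at most $C(J+\log^3N)$ elements. Let $\mathcal B$ be its complement.

For $i\in\mathcal B$, take $v_i=\omega_i(1,\pm1,\dots,\pm1)^\top$. The average of $(g_i\otimes v_i,\ g_i\otimes v_i^{\otimes2})$ over all signs is $(\omega_ig_i\otimes e_0,\ \omega_i^2g_i\otimes I)$. By Lemma 4, the signs can be chosen so that

$$\Big|\sum_{\mathcal B}g_i\otimes(v_i-\omega_ie_0)\Big|+\Big|\sum_{\mathcal B}g_i\otimes(v_i^{\otimes2}-\omega_i^2I)\Big|\le C.\tag{A.2}$$

*Step 2: the remaining imbalance.* Let $E_r=\sum_{i\notin\mathcal C}g_i\otimes v_i^{\otimes r}$, and define

$$E_1^*=\sum_{i=1}^N\omega_ig_i\otimes e_0,\qquad E_2^*=\sum_{\mathcal B}\omega_i^2g_i\otimes I,\qquad E_r^*=0\quad(3\le r\le k).$$

By (A.2) and the boundedness of the weights assigned so far,

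$$|E_1-E_1^*|\le C(J+\log^3N),\qquad |E_2-E_2^*|\le C\log^3N,\qquad |E_r|\le CN\quad(r\ge3).$$

Hence $\mathcal E=\big((E_r-E_r^*)/(JR^r)\big)_{r\le k}\in\mathbb R^q\otimes\mathcal T$ satisfies

$$|\mathcal E|\le C\big(R^{-1}+N^{-1/3}\log^3N+\Lambda^{-1}\big),$$

where $C$ does not depend on $\delta$ or $\Lambda$. Once $\delta$ is fixed, the later constants can therefore be chosen so that $|\mathcal E|\le\delta$.

*Step 3: exact correction.* For $\xi=(\xi_1,\dots,\xi_q)\in\mathcal T^q$, put

$$v_i=R\{y_l+(Q\xi_s)_l\},\qquad i\in I_{sl}.$$

Let $\bar g_{sl}$ be the mean of $g_i$ over $I_{sl}$, so that $|\bar g_{sl}-\gamma_s|\le\delta$. Identifying $\mathcal T^q$ with $\mathbb R^q\otimes\mathcal T$, define

$$H(\xi)=(\Gamma^{-1}\otimes I)\Big[\sum_{s,l}\bar g_{sl}\otimes\Phi\big(y_l+(Q\xi_s)_l\big)-\sum_s\gamma_s\otimes\Psi(y)+\mathcal E\Big].$$

Replacing $\bar g_{sl}$ by $\gamma_s$ and $\mathcal E$ by zero gives

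$$H_0(\xi)=\big(\Psi(y+Q\xi_s)-\Psi(y)\big)_{s\le q},$$

for which $H_0(0)=0$ and $dH_0(0)=I$. Fix $r_0\le1$ such that $\|dH_0-I\|\le1/4$ on $|\xi|\le r_0$. On that ball, $H-H_0$ and its derivative are bounded by $C\delta$. This $C$ is independent of $\delta$, by Lemma 3. For $\delta$ small enough, Lemma 1 gives a zero of $H$ in the ball.

At that zero, writing $\Psi_r$ for the component of $\Psi$ of degree $r$,

$$\sum_{i=1}^Ng_i\otimes v_i^{\otimes r}=E_r^*+JR^r\sum_s\gamma_s\otimes\Psi_r(y),\qquad 1\le r\le k.$$

Each $\Psi_r(y)$ is orthogonally invariant, and in particular $\Psi_1(y)=0$. This proves (2.2) and (2.3).

*Step 4: size.* On $\mathcal C$ we have $|v_i|\le CR$. Thus

$$\sum_{\mathcal M}(|v_i|+|\omega_i|)^2\le C(JR^2+\log^3N)\le C'J^{1/3}N^{2/3}\le C'c_0^{1/3}\eta N,$$

where $C'$ does not depend on $c_0$. Choosing $c_0$ with $C'c_0^{1/3}\le1/A$ gives (3.1). ∎

**Proof of Theorem 2.** Since $\rho_N\ge N^{1-p/2}$, we may assume that $N$ is large. Put $u_i=\sqrt Na_i$. The construction gives

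$$\sum_i|u_i|^2\le C,\qquad \max_i|u_i|\le CN^{-1/6},\qquad \sum_i|u_i|^p\le C\frac{N+JR^p}{N^{p/2}}\le C\rho_N.\tag{A.3}$$

Using the first coordinate of $g_i$ in (A.2), and the smallness of $|\mathcal M|/N$, we also have

$$\max_{\mathcal B}|u_i|\le CN^{-1/2},\qquad \sum_{\mathcal B}(t^\top u_i)^2\ge|t|^2/(2A).\tag{A.4}$$

Let $S=\sum_iu_i\epsilon_i$. Let $\bar S=\sum_iu_i\bar\epsilon_i$, where $\bar\epsilon_i=\epsilon_i\mathbb I(|u_i\epsilon_i|\le1)$. Then $P(S\ne\bar S)\le C\rho_N$.

For the purposes of the proof only, put $W=\bar S+\tau G$, where $\tau=N^{-p}$ and $G$ is an independent standard normal vector. For $\zeta=\alpha+\mathrm it$ with $\alpha,t\in\mathbb R^{\nu+1}$ and $|\alpha|\le1$, write

$$M_i(\zeta)=Ee^{\zeta^\top u_i\bar\epsilon_i},\qquad M(\zeta)=Ee^{\zeta^\top W}=e^{\tau^2\zeta^\top\zeta/2}\prod_iM_i(\zeta).$$

*Step 1: decay of $M$.* We have $|Eu_i\bar\epsilon_i|\le E|u_i\epsilon_i|^2$, and $e^s\le1+s+s^2$ for $|s|\le1$. Hence $|M_i(\zeta)|\le M_i(\alpha)\le e^{C|u_i|^2}$.

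The ratio $M_i(\zeta)/M_i(\alpha)$ is the characteristic function, evaluated at $t^\top u_i$, of a tilted law of $\bar\epsilon_i$. The tilting density lies in $[e^{-2},e^2]$. By Assumption 3.3 and (A.3), the tilted variance is therefore at least $c$, and the tilted third absolute moment is at most $C$. Taylor's formula gives a constant $c_*>0$ such that the ratio has modulus at most $e^{-c(t^\top u_i)^2}$ when $|t^\top u_i|\le c_*$. Consequently,

$$|M(\zeta)|\le C\exp\Big\{-\frac{\tau^2|t|^2}2-c\sum_i(t^\top u_i)^2\,\mathbb I(|t^\top u_i|\le c_*)\Big\}.$$

Let $c'$ be a small constant, and consider three ranges.

* If $|t|\le c'\sqrt N$, every index in $\mathcal B$ contributes, and (A.4) gives $|M(\zeta)|\le Ce^{-c|t|^2}$.
* If $c'\sqrt N<|t|\le N^{2p}$, let $t_j$ be a coordinate of largest modulus. Take the least $l\ge0$ with $2^{-l}|t_j|/\sqrt N\le c_*$. This $l$ occurs in (A.1), and $2^{-l}|t_j|/\sqrt N\ge c$. Hence $|M(\zeta)|\le Ce^{-c\log^2N}$.
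* If $|t|>N^{2p}$, then $|M(\zeta)|\le Ce^{-\tau^2|t|^2/2}$, with $\tau|t|>N^p$.

Together these give, uniformly in $|\alpha|\le1$,

$$\int_{|t|>\log N}(1+|t|)^2|M(\zeta)|\,dt\le CN^{-p},\qquad \int(1+|t|)^2|M(\zeta)|\,dt\le C.\tag{A.5}$$

*Step 2: symmetry for $|t|\le\log N$.* Let $k_0$ be the largest integer below $p$, so that $k_0\le k$. Put $T=1+|t|$. For complex $s$ with $|\operatorname{Re}s|\le1$,

$$\Big|e^s-\sum_{r\le k_0}\frac{s^r}{r!}\Big|\le C\min(|s|^{k_0},|s|^{k_0+1})\le C|s|^p.$$

Also, $E[|u_i\epsilon_i|^r\mathbb I(|u_i\epsilon_i|>1)]\le B|u_i|^p$ for $r\le k_0$. Therefore

$$M_i(\zeta)=\sum_{r\le k_0}\frac{(\zeta^\top u_i)^rE\epsilon_i^r}{r!}+O(T^p|u_i|^p).$$

By (A.3), $T|u_i|$ is uniformly small. We may thus take logarithms, and since $k_0+1\ge p$,

$$\log M_i(\zeta)=\sum_{r=2}^{k_0}\frac{\kappa_{ri}(\zeta^\top u_i)^r}{r!}+O(T^p|u_i|^p).$$

Sum over $i$, and replace each $\kappa_{ri}$ by its best approximation linear in $g_i$. The replacement costs at most $CT^p\Delta$. By (2.3), the resulting sum is a polynomial in $\zeta^\top\zeta$, because an identity between polynomials extends from real to complex arguments.

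It follows that, for any orthogonal matrix $U$, these logarithms of $M(\zeta)$ and $M(U\zeta)$ differ by at most $CT^p(\rho_N+\Delta)$. Since $|e^s-e^{s'}|\le|s-s'|\max(|e^s|,|e^{s'}|)$, Step 1 yields

$$|M(\zeta)-M(U\zeta)|\le C(\rho_N+\Delta)T^pe^{-c|t|^2}.\tag{A.6}$$

*Step 3: inversion.* For each $\alpha$, the density of $W$ is

$$f(y)=(2\pi)^{-\nu-1}\int e^{-\zeta^\top y}M(\zeta)\,dt.$$

Differentiate with $\alpha$ fixed, and then choose $\alpha=y/|y|$. By (A.5), $f$ and its first two derivatives are bounded by $Ce^{-|y|}$. By (A.5) and (A.6),

$$|f(y)-f(Uy)|\le C(\rho_N+\Delta)e^{-|y|}.$$

Let $f^*$ be the average of $f(U\cdot)$ under Haar measure. It is a spherically symmetric density with the same derivative bounds, and

$$\|f-f^*\|_1\le C(\rho_N+\Delta).\tag{A.7}$$

*Step 4: the t-ratio.* Write $y=(y_0,y')$. Let $\mathcal K$ be either $\{y_0\le z|y'|/\sqrt\nu\}$ or $\{|y_0|\le z|y'|/\sqrt\nu\}$. The events in (3.2) and (3.3) have the form $\{S+\mu\in\mathcal K\}$, where $\mu=\sqrt N(\sum_ia_im_i-\theta e_0)$. By (2.2), for every $\gamma$,

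$$\mu/\sqrt N=\sum_i(a_i-w_ie_0)(m_i-\gamma^\top g_i)+\Big(\sum_iw_im_i-\theta\Big)e_0.$$

Since $\sum_i|a_i|\le C$, this gives $|\mu|\le C\sqrt Nb$. Both bounds are trivial if $|\mu|>1$, so assume $|\mu|\le1$.

The map $y\mapsto(y_0,|y'|)$ is 1-Lipschitz and sends $\partial\mathcal K$ into at most two lines. It sends $W+\mu$ to a planar vector with density at most $Ce^{-|\cdot|/2}$. Hence $W+\mu$ lies within $\sqrt\tau$ of $\partial\mathcal K$ with probability at most $C\sqrt\tau$, uniformly in $z$. Also, $P(\tau|G|>\sqrt\tau)\le C\tau$ and $\sqrt\tau\le\rho_N$. Combining these facts with (A.7),

$$\Big|P(S+\mu\in\mathcal K)-\int_{\mathcal K}f^*(y-\mu)\,dy\Big|\le C(\rho_N+\Delta).$$

At $\mu=0$ the integral is exactly the Student probability, since $\mathcal K$ is a cone and $f^*$ is spherically symmetric. The first two derivatives of the integral in $\mu$ are bounded, which gives (3.2). For the two-sided set the integral is even in $\mu$, which gives (3.3). ∎

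**Proof of Theorem 3.** At $z=0$ the event is $\{\check m\le0\}$. It has probability $1/2$ under standard normal errors. It therefore suffices to find a second error law under which this probability differs from $1/2$ by the stated order.

Let $\epsilon_i=Z_i+H(\Pi_i-\lambda)$. Here the $Z_i$ are standard normal, the $\Pi_i$ are Poisson with mean $\lambda=H^{-p}$, all are independent, and $H\ge1$ is chosen below. The variance lies in $[1,2]$. Since $E|\Pi_i-\lambda|^p\le C_p\lambda$ for $\lambda\le1$, the $p$-th moment is bounded in terms of $p$ alone.

Put $x_i=\sqrt Nw_i$ and $d_i=\sqrt N(\check w_i-w_i)$. Then

$$|x_i|\le AN^{-1/2},\qquad \sum_id_i^2\le A^2\eta,\qquad \Big|\sum_ix_i^3\Big|\asymp N^{-1/2}.$$

For $\eta\le1/4$ we also have $\sum_i(x_i+d_i)^2\asymp1$. The characteristic function of $\sqrt N\check m$ is $e^{-U(t)-\mathrm iV(t)}$, where $ct^2\le U(t)\le Ct^2$ and

$$V(t)=\lambda\sum_i\psi\big(tH(x_i+d_i)\big),\qquad \psi(s)=s-\sin s.$$

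The inversion formula of Gil-Pelaez (1951) gives

$$P(\check m\le0)-\frac12=\frac1\pi\int_0^\infty e^{-U(t)}\sin V(t)\,\frac{dt}t.\tag{A.8}$$

We have $|\psi'(s)|\le s^2/2$, $|\psi''(s)|\le\min(1,|s|)$ and $|\psi(s)-s^3/6|\le|s|^5$. Hence

$$|\psi(s+s')-s^3/6|\le|s|^5+s^2|s'|+s'^2\min(1,|s|+|s'|).$$

Apply this with $s=tHx_i$ and $s'=tHd_i$, using $\sum_ix_i^2|d_i|\le C\sqrt{\eta/N}$ and $\max_i|d_i|\le A\sqrt\eta$. With $\varrho=\lambda H^3\sum_ix_i^3$, we obtain for $t>0$

$$|V(t)-\varrho t^3/6|\le C|\varrho|\chi\,(t^2+t^5),$$

where

$$\chi=\frac{H^2}N+\sqrt\eta+\min\Big\{\frac{\eta\sqrt N}H,\ \eta+\eta^{3/2}\sqrt N\Big\}.$$

If $\eta\le c_2N^{-1/3}$, take $H=1$. Otherwise take $H=\eta\sqrt{N/c_2}$, which is at least 1 for large $N$. In both cases $\chi\le N^{-1}+3\sqrt{c_2}$ and $|\varrho|\le CN^{-1/2}$. Since $|\sin V-V|\le V^2$, (A.8) gives

$$|P(\check m\le0)-1/2|\ge|\varrho|\,(c-C\chi-C|\varrho|).$$

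For $c_2$ small and $N$ large, the right side is at least $cH^{3-p}N^{-1/2}$. This is the required order in both cases. ∎

**Proof of Corollary 1.** Let $N$ count the $X_i$ within distance $h$ of $x$. By Chernoff's inequality, $N\asymp N_h$ except with probability at most $Ce^{-cN_h}$.

Given $N$, the rescaled points $(X_i-x)/h$ in the window are i.i.d. For small $h$, their density is within a factor 2 of the uniform density on the unit ball. Write $K_i=K((X_i-x)/h)$. A nonzero polynomial vanishes only on a null set, so the expectations of $g_ig_i^\top$ and $K_ig_ig_i^\top$ are uniformly positive definite. By Hoeffding's inequality, so are their sample means, except with conditional probability at most $Ce^{-cN}$.

On the remaining event, Assumptions 3.1–3.2 hold for both estimators. The value of $A$ and the constants in Hoeffding's bound depend only on $K$, $d$ and the polynomial degree. Off that event, define the weights arbitrarily.

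Cumulants are polynomials in moments, so they are Hölder of order $\beta$. Taylor's theorem gives $\operatorname{dist}(m)+\Delta\le Ch^\beta$. The second term of $b$ is zero for the NW pair. For the local polynomial pair it is $O(h^\beta)$, because those weights reproduce polynomials and have bounded absolute sum. Apply Theorem 2 conditionally on the regressors and take expectations. ∎

**Proof of Corollary 2.** For each integer $j\ge4$, consider the construction with $k=\nu=j$, monomials of degree at most $j$, and $\eta=N^{-1/4}$. Consider the constants in Theorem 1, in the Hoeffding bound above, and in Theorem 2 and its proof for $B=j$ and integers $4\le p\le j$. They depend only on $(j,K,d)$. Let $j=j_n\to\infty$ so slowly that these constants and their reciprocals are eventually at most $\log n$.

Fix a distribution and integers $p\ge5$ and $\beta$. Eventually $j_n$ exceeds $p$, $\beta$ and the corresponding moment bound $B$. As in Corollary 1, the Kolmogorov error is then

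$$O\big(\{N_h^{-(p-1)/4}+\sqrt n\,h^\beta\}\log n\big).$$

Since $p$ and $\beta$ are arbitrary, the last assertion follows.

The remaining estimates are conditional on the regressors, and their constants are at most powers of $\log n$. By (2.2) and (3.1), $\sqrt N(\tilde m-\hat m)$ has mean $O(\sqrt Nh^\beta)$ and variance $O(\eta)$. It therefore tends to zero in probability.

Put $V_N=N\sum_iw_i^2\sigma^2(X_i)$. By (2.3), the covariance matrix of $S$ is a multiple of $I$ up to $O(\Delta)$. By (3.1), its first diagonal entry is $V_N+O(\eta)$. Thus $\nu^{-1}\sum_{j\ge1}S_j^2$ has mean $V_N+O(\eta+\Delta)$ and variance

$$\frac{2V_N^2}{\nu}+O\Big(\eta+\Delta+\sum_i|u_i|^4\Big).$$

By (A.3), $\sum_i|u_i|^4=O(N^{-1/3})$. The law of large numbers gives $(nh^d/N)V_N\to v(x)$ in probability, and $N/(nh^d)$ has a positive limit. Since $\nu_n\to\infty$ and $|\mu|\to0$, it follows that $nh^d\tilde s^2\to v(x)$ in probability. ∎

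## B. Auxiliary Lemmas

**Lemma 1.** *Let $H$ be a $C^1$ map from the ball $|\xi|\le r_0$ of a Euclidean space into that space. If $\|dH-I\|\le1/2$ on the ball and $|H(0)|\le r_0/2$, then $H$ has a zero in the ball.*

*Proof.* The map $\xi\mapsto\xi-H(\xi)$ is a contraction of the ball into itself. ∎

**Lemma 2.** *Let $\mathcal T$ be the direct sum of the spaces of symmetric tensors of degrees $1,\dots,k$ on $\mathbb R^{\nu+1}$, and let $\Phi(u)=(u,u^{\otimes2},\dots,u^{\otimes k})$. There are $D$ and $y=(y_1,\dots,y_D)$, depending only on $(k,\nu)$, such that $\Psi(y)=\sum_l\Phi(y_l)$ is orthogonally invariant and $d\Psi(y)$ maps onto $\mathcal T$.*

*Proof.* Let $G,G_1,G_2,\dots$ be independent standard normal vectors. For $\xi\ne0$, the polynomial $\langle\xi,\Phi(\cdot)\rangle$ is nonconstant, so its gradient $d\Phi(\cdot)^\top\xi$ does not vanish identically. Hence $\Omega=E[d\Phi(G)d\Phi(G)^\top]$ is positive definite. Define

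$$H_D(\xi)=\Omega^{-1}\Big[\frac1D\sum_{l\le D}\Phi\big(G_l+d\Phi(G_l)^\top\xi\big)-E\Phi(G)\Big].$$

This is a polynomial of degree at most $k$ in $\xi$. Its coefficients converge almost surely to those of a polynomial $H_\infty$ with $H_\infty(0)=0$ and $dH_\infty(0)=I$. Fix a realization on which they converge.

For large $D$, Lemma 1 applies on a small ball and gives a zero $\xi^*$ at which $dH_D$ is invertible. Set $y_l=G_l+d\Phi(G_l)^\top\xi^*$. Then $\Psi(y)=D\,E\Phi(G)$, which is orthogonally invariant. By the chain rule, $d\Psi(y)$ is onto. ∎

**Lemma 3.** *Let Assumption 3.2 hold, and let $0<\delta<(2A)^{-1/2}$. There are disjoint index sets $I_1,\dots,I_q$, each of size at least $c(\delta,q,A)N$, and vectors $\gamma_s$ with $|g_i-\gamma_s|\le\delta$ for $i\in I_s$. The matrix $\Gamma=(\gamma_1,\dots,\gamma_q)$ satisfies $\|\Gamma^{-1}\|\le C(q,A)$.*

*Proof.* Partition the ball of radius $A$ into $L$ cells of diameter at most $\delta$. Call a cell heavy if it contains at least $N/(2A^3L)$ of the $g_i$. For a unit vector $e$, the other cells contribute at most $N/(2A)$ to the sum $\sum_i(e^\top g_i)^2$, which is at least $N/A$. So some $g_i$ in a heavy cell has $|e^\top g_i|\ge(2A)^{-1/2}$.

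Choose $\gamma_1,\dots,\gamma_q$ successively in this way, each time with $e$ orthogonal to the earlier choices. They lie in distinct cells, and $|\det\Gamma|\ge(2A)^{-q/2}$. Since $|\gamma_s|\le A$, this bounds $\Gamma^{-1}$. Let $I_s$ index the points in the cell of $\gamma_s$. ∎

**Lemma 4.** *Let $Q_1,\dots,Q_N$ be finite subsets of a ball of radius $C_0$ in $\mathbb R^m$, and let $\bar x_i$ be the average of the points of $Q_i$. There are $x_i\in Q_i$ with $|\sum_i(x_i-\bar x_i)|\le2mC_0$.*

*Proof.* The Shapley–Folkman lemma (Starr, 1969) states that every point of $\sum_i\operatorname{conv}Q_i$ can be written as $\sum_ix_i'$, with $x_i'\in\operatorname{conv}Q_i$ for all $i$ and $x_i'\in Q_i$ for all but at most $m$ indices. Apply it to $\sum_i\bar x_i$, and replace each exceptional $x_i'$ by any point of $Q_i$. ∎
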